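# Sharp Loss of Stability of the Unique Solution for Beam Contact in a Round Borehole

Claude

*Autonomous unpublished manuscript*

**Abstract**: Xu et al. proved that the linear complementarity problem (LCP) for a planar beam with $n$ stabilizers has exactly one solution. In the plane this can be made quantitative: changing the borehole curvature by at most $\delta$ changes the normalized bending moment by at most $3\delta$, for every $n$. This paper shows that no such estimate holds in a round borehole, although the solution is still unique, and determines what replaces it. We consider a uniform linear beam with pinned ends and identical, equally spaced, frictionless stabilizers, in boreholes of curvature at most one. The largest change of the moment, over all lengths and all $n$, has exact order $\delta^{2/3}(\log 1/\delta)^{1/3}$. The same order holds when contact is allowed everywhere along the beam. For given $n$ the Lipschitz constant is $O(\sqrt n)$. For infinitely many $n$ this order is attained, and one feedback loop of gain $O(n^{-1/2})$ can destroy uniqueness.

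## 1. INTRODUCTION

A planar beam whose $n$ stabilizers can touch two opposite walls is described by the LCP

$$0\le \begin{bmatrix}\boldsymbol K&-\boldsymbol K\\-\boldsymbol K&\boldsymbol K\end{bmatrix}\begin{bmatrix}\boldsymbol F_l\\ \boldsymbol F_u\end{bmatrix}+\begin{bmatrix}\tilde{\boldsymbol q}+\boldsymbol y^*\\-\tilde{\boldsymbol q}+\boldsymbol y^*\end{bmatrix}\ \perp\ \begin{bmatrix}\boldsymbol F_l\\ \boldsymbol F_u\end{bmatrix}\ge0. \tag{1}$$

Here $\boldsymbol K$ is symmetric positive definite, $\boldsymbol F_l$ and $\boldsymbol F_u$ are the wall forces, $\boldsymbol y^*>0$ contains the clearances, and $\tilde{\boldsymbol q}$ is the input. The problem comes from the drilling model of Shakib et al. [2]. Xu et al. [1] proved that it has exactly one solution, and extended this to block triangular systems of such problems.

**Remark 1**. We write $|\cdot|$ and a dot for the Euclidean norm and inner product, $\|\cdot\|$ for the essential supremum of $|\cdot|$, and $\|\cdot\|_2$ for the $L^2$ norm. The constants $c,C>0$ and those in $O(\cdot)$ are absolute and may change between lines.

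Two improvements of [1] suggest themselves. The borehole is known only approximately, so one wants to bound the resulting error in the bending moment, independently of the number of possible contact points. The borehole is also round, so one wants each stabilizer to move in a disc. Either improvement is easy on its own (Sections 2 and 3.1).

We show that a Lipschitz bound cannot survive both. Take a pinned uniform beam with identical, equally spaced stabilizers. Let $\omega_d(\delta)$ be the largest difference of moments for two boreholes whose curvatures are at most one and differ by at most $\delta$. The supremum covers all lengths, clearances and $n$, and $d$ is the number of lateral directions. In the plane $\omega_1(\delta)\le3\delta$. Our main result is

$$c\,\delta^{2/3}\Big(\log\frac1\delta\Big)^{1/3}\le\omega_d(\delta)\le C\,\delta^{2/3}\Big(\log\frac1\delta\Big)^{1/3},\qquad d\ge2,\quad 0<\delta\le\tfrac12. \tag{2}$$

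The planar estimate rests on Ciesielski's bound for the projection onto linear splines [3], which Shadrin extended to all degrees [4]. Oswald [5] showed that this bound fails on degenerate meshes in several variables. In our examples there is one variable and the mesh is uniform. The loss comes from the turning of the contact normals.

The closest stability results are in state-constrained optimal control. Dontchev and Hager [6], for first-order constraints, and Hermant [7], for second-order constraints, prove Lipschitz stability in $L^2$ and Hölder stability in $L^\infty$. We borrow from this literature the interpolation between an energy bound and a slope bound, which produces the exponent $2/3$. Those estimates are local, with constants that depend on the reference problem. Estimate (2) is uniform in the beam and has a matching lower bound. Since our examples grow in length, they do not show that the exponent in [6,7] is sharp for a fixed problem. The weighted inequality in Section 3.3 is inspired by the weighted positivity method for the biharmonic operator [8].

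Section 2 states the contact problem. Section 3 constructs the examples, proves the matching upper bound and gives two generalizations. Conclusions are drawn in Section 4.

## 2. PROBLEM STATEMENT IN BEAM CONTACT

Consider a linear beam of length $L$ and unit bending stiffness, with no axial load, pinned on the borehole axis at both ends. The axis has curvature $\kappa\in L^\infty(0,L;\mathbb R^d)$. The stabilizers sit at the nodes $x_j=ja$, where $a=L/(n+1)$, and each has clearance $y>0$. The deflection $v$, measured from the axis, solves

$$\text{minimize }\ \frac12\int_0^L|v''+\kappa|^2\,dx\quad\text{over } v\in H^2\cap H_0^1,\qquad |v(x_j)|\le y\quad(1\le j\le n). \tag{3}$$

The bending moment is $m=v''+\kappa$. The planar problem has $d=1$ and the round borehole has $d=2$.

Problem (3) is a projection onto a closed convex set, so its solution exists and is unique. Let $G_j$ be the continuous piecewise linear function that vanishes at both ends and whose only kink is a unit slope jump at $x_j$. Then $\int G_jv''=v(x_j)$. Since $v=0$ is strictly feasible, a feasible $v$ solves (3) if and only if

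$$m=\sum_j f_jG_j,\qquad f_j=-\lambda_jv(x_j),\qquad \lambda_j\ge0,\qquad \lambda_j\big(y-|v(x_j)|\big)=0. \tag{4}$$

Thus the contact forces $f_j$ are the slope jumps of $m$, and they are unique too. Moreover,

$$v(x_j)=\sum_lK_{jl}f_l+\tilde q_j,\qquad K_{jl}=\int G_jG_l,\qquad \tilde q_j=-\int G_j\kappa . \tag{5}$$

For $d=1$ this is (1), with $\boldsymbol f=\boldsymbol F_l-\boldsymbol F_u$ and $y_j^*=y$.

We compare the solutions for two curvatures $\kappa$ and $\tilde\kappa$ on the same beam, and write

$$u=v-\tilde v,\qquad \eta=\kappa-\tilde\kappa,\qquad N=m-\tilde m=u''+\eta .$$

If $\lambda_j>0$, then $|v-u|\le|v|$ at $x_j$, so $2v\cdot u\ge|u|^2$ there. Adding the corresponding inequality for $\tilde v$ gives

$$(f_j-\tilde f_j)\cdot u(x_j)\le-\tfrac12(\lambda_j+\tilde\lambda_j)\,|u(x_j)|^2 . \tag{6}$$

## 3. PROOF OF THE LOWER AND UPPER BOUNDS

### *3.1 Supporting definitions and theorems.*

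*Definition 1.* The modulus $\omega_d(\delta)$ is the supremum of $\|N\|$ over all $n,L,y$ and all curvatures with $\|\kappa\|,\|\tilde\kappa\|\le1$ and $\|\eta\|\le\delta$. The constant $\Lambda_d(n)$ is the supremum of $\|N\|/\|\eta\|$ over all $L,y$ and $\kappa\ne\tilde\kappa$.

*Remark 2.* Multiplying $v,y,\kappa,m$ by one positive number preserves solutions. Replacing $v(x)$ by $v(\sqrt y\,x)/y$ makes the clearance one and leaves the norms of $\kappa$ and $m$ unchanged.

The next two theorems are background, and we claim no novelty for them.

*Theorem 1* (Ciesielski [3]). For $S\subseteq\{1,\dots,n\}$, let $P_S$ be the $L^2$ projection onto the span of $\{G_j:j\in S\}$, acting on each component. Then $\|P_S\kappa\|\le3\|\kappa\|$.

*Proof:*

Assume $P_S\kappa\neq0$ and take a knot where $|P_S\kappa|$ is largest. The averages of $P_S\kappa$ and $\kappa$ against the hat function of that knot are equal. The first average is $2/3$ of the value at the knot plus $1/3$ of a convex combination of the two neighboring values. Its norm is therefore at least $\|P_S\kappa\|/3$. □

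*Theorem 2.* The following hold:

1. $\|m\|\le3\|\kappa\|$ for every $d$.
2. $\Lambda_1(n)\le3$.
3. $\Lambda_d(n)\le\sqrt{2n+2}$ for every $d$.

*Proof:*

We use a classical averaging argument for least squares (see [9]). Suppose that (5) holds and that $\alpha_jf_j+\beta_jv(x_j)=0$ for each $j$, with scalars $\alpha_j,\beta_j\ge0$ not both zero. Substitute (5), apply Cramer's rule to each component, and expand the determinants by linearity in the rows. This gives

$$\sum_jf_jG_j=\frac{\sum_S\pi_SP_S\kappa}{\sum_S\pi_S},\qquad \pi_S=\det\boldsymbol K_{SS}\prod_{j\in S}\beta_j\prod_{j\notin S}\alpha_j\ge0,$$

where at least one $\pi_S$ is positive. By *Theorem 1*, the left side has norm at most $3\|\kappa\|$.

Part 1 follows with $\alpha_j=1$ and $\beta_j=\lambda_j$. For $d=1$, inequality (6) shows that suitable $\alpha_j,\beta_j$ also exist for the difference of two solutions. This proves part 2.

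Finally, (6) gives $\int N\cdot u''\le0$, so $\|N\|_2^2\le\|\eta\|_2^2\le(n+1)a\|\eta\|^2$. Each of the two spans next to a node where $|N|$ is largest contributes at least $a\|N\|^2/4$ to $\|N\|_2^2$. This proves part 3. □

### *3.2 Lower bound.*

The example amplifies a perturbation in two stages. A long sequence of contacts with slowly turning normals multiplies it by the square root of a logarithm. Three adjacent contacts then convert the resulting moment into a narrow peak in the perpendicular direction.

*Theorem 3.* There are absolute constants $C_0,\ell_0$ with the following property. Let $\ell\ge\ell_0$ and $1\le k\le\ell^{1/4}$ be integers, and put

$$h=1/\ell,\qquad \Theta=2\sqrt{1+\log k},\qquad \varepsilon=4h^3/\Theta .$$

For $d=2$, $y=1$, $a=h$ and $n=12k\ell^2-1$, there are curvatures with

$$\|\kappa\|,\|\tilde\kappa\|\le C_0,\qquad\|\kappa-\tilde\kappa\|\le C_0\varepsilon,$$

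such that the first component of $m-\tilde m$ equals $h^2$ at one node. Moreover, $|v|\le1$ and $|\tilde v|\le1$ along the whole beam.

*Proof:*

Identify $\mathbb R^2$ with $\mathbb C$, keeping the dot for the real inner product. Put $X=3k\ell$ and place the beam on $[-2X,2X]$, with nodes at the multiples of $h$. We construct $N$ and $u$ on $[0,2X]$, and then two solutions with these differences. Throughout, $\ell$ is large. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$.

*Step 1: a spiral profile.* For $3\ell\le x\le X$, let

$$\theta(x)=2\sqrt{1+\log(X/x)},\qquad U(x)=i\exp\big(i(\theta(x)-\Theta)\big).$$

Then $\theta$ decreases from $\Theta$ to $2$, and $\theta'=-2/(x\theta)$. Define the continuous function

$$p(x)=\begin{cases}4ih^3,&x\le3\ell,\\ \varepsilon\,\theta(x)U(x),&3\ell\le x\le X,\\ 2\varepsilon\,U(X)\,(2-x/X),&x\ge X.\end{cases}$$

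On the middle interval,

$$p'=\frac{2\varepsilon}{x}\Big(-\frac1\theta-i\Big)U,\qquad p''=\frac{\varepsilon}{x^2}\Big(2+\frac4{\theta^2}\Big)\Big(-\frac1\theta+i\Big)U .$$

The slope jumps at $3\ell$ and $X$ are $\frac{2\varepsilon}{3\ell}(-\frac1\Theta-i)U(3\ell)$ and $\frac{2\varepsilon}{X}(-\frac12+i)U(X)$. They add when $k=1$.

Hence the distribution $p''$ equals $\nu\,d\tau$, where $\tau$ is a positive measure on $[3\ell,X]$ and $\nu=(-1/\theta+is)U$ with $s=s(x)\in[-1,1]$. Explicitly, $\tau$ has density $\varepsilon(2+4/\theta^2)/x^2$ and two atoms of mass $2\varepsilon/x$. Therefore

$$\nu\cdot p=-\varepsilon,\qquad|\nu|\le1.2,\qquad\int x\,d\tau\le\varepsilon(4+3\log k). \tag{7}$$

Also, $|p'|\le\varepsilon h$ everywhere, and $|p|\le\varepsilon\Theta$ and $|xp'|\le5\varepsilon$ on $(0,2.2X]$.

For $0<x\le2X$, define the smoothed profile

$$\hat p(x)=5\int_{0.9}^{1.1}p(sx)\,ds .$$

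It equals $p$ for $x\le2.5\ell$ and for $x\ge X/0.9$. For $x\le X/0.9$ we have $|p'|\le2.5\varepsilon/x$ on $[0.9x,1.1x]$. Together with the formula $\hat p'(x)=5x^{-2}\int_{0.9x}^{1.1x}tp'(t)\,dt$, this gives

$$|\hat p-p|\le\varepsilon/4,\qquad\hat p'=O(\varepsilon/x),\qquad\hat p''=O(\varepsilon/x^2). \tag{8}$$

*Step 2: the difference of the moments.* Let $N=2ih^3$ on $[0,2\ell-h]$, and let $N(2\ell)=h^2+3ih^3$. On $[2\ell+h,2X]$, let $N$ agree with the piecewise linear interpolant of $p$ at the integers. Complete $N$ linearly on the two remaining spans. Then $N(2X)=0$.

Write $g(z)$ for the slope jump of $N$ at a node $z$. We have

$$g(2\ell)=-2h,\qquad g(2\ell\pm h)=h(1\mp ih). \tag{9}$$

The only other jumps are at integers $z\in[3\ell,X]$, where

$$g(z)=\int(1-|t-z|)_+\,\nu(t)\,d\tau(t). \tag{10}$$

By (7), (9) and (10),

$$\sum_{z>0}z\,|g(z)|=O(1). \tag{11}$$

*Step 3: the difference of the deflections.* Put $\xi=x-2\ell$ and $Q(x)=x(x-2\ell)/2$, and let

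$$u_0(x)=\begin{cases}ih^3(x^2-4\ell^2),&0\le x\le2\ell,\\ Q(x)\,\hat p(x),&2\ell\le x\le2X.\end{cases}$$

Both pieces have value zero and slope $4ih^2$ at $2\ell$. On the first piece $u_0''=2ih^3$. On the second, $u_0''=\hat p+2Q'\hat p'+Q\hat p''$. By (8), $N-u_0''=O(\varepsilon)$ wherever $|\xi|>h$.

Define $Z(\xi)$ by $Z(0)=Z'(0)=0$, with $Z''=N-u_0''$ for $|\xi|<h$ and $Z''=0$ elsewhere. Then

$$\operatorname{Re}Z''=h^2(1-|\xi|/h)_+,\qquad|\operatorname{Im}Z''|\le h^3,\qquad|Z'|\le h^3 .$$

Set $u=u_0+\chi(\xi/\ell)Z(\xi)$. The derivatives of the cutoff contribute $O(h^4)=O(\varepsilon)$ to $u''$. Since $Q|\hat p|\le2X^2\cdot4h^3\le72\sqrt h$ on $[2\ell,2X]$, we obtain

$$\|N-u''\|=O(\varepsilon),\qquad\|u\|\le1,\qquad u(2\ell)=u(2X)=0. \tag{12}$$

In particular, $u''$ and $u'$ are $O(1)$.

*Step 4: the contact normals.* Call $(z-\frac12,z+\frac12)$ a window if $z=2\ell$, or if $z\ge3\ell$ is an integer with $g(z)\ne0$. The windows are disjoint. On each one we define a function $b$ such that

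$$|b|=1,\qquad|b+u|\le1. \tag{13}$$

For $z\ge3\ell$, take the constant $b=g(z)/|g(z)|$. If $x$ is in the window and $|t-z|\le1$, then $|\hat p(x)-p(t)|\le\varepsilon/4+\frac32\varepsilon h\le\varepsilon/3$. By (7),

$$\nu(t)\cdot\hat p(x)\le-0.6\,\varepsilon\le-\tfrac12\varepsilon|\nu(t)| .$$

Integrating as in (10) gives $b\cdot\hat p(x)\le-\varepsilon/2$. Since $u=Q\hat p$ here,

$$|b+u|^2\le1-\varepsilon Q+Q^2|\hat p|^2\le1-\varepsilon Q\big(1-72\sqrt h\,\Theta\big)\le1 .$$

For $z=2\ell$, take $b=\exp(-i\beta\xi)$ with $\beta=\arctan(h)/h$. By (9), $b=g/|g|$ at the nodes $2\ell\pm h$, while $b(2\ell)=1$. In this window,

$$0\le\operatorname{Re}u\le\tfrac12h^2\xi^2,\qquad\operatorname{Im}u=4h^2\xi\,(1+O(h)),\qquad\xi\sin\beta\xi\ge0.9\,\xi^2 .$$

Consequently

$$b\cdot u=\operatorname{Re}u\,\cos\beta\xi-\operatorname{Im}u\,\sin\beta\xi\le-2h^2\xi^2 .$$

As $|u|^2=O(h^4\xi^2)$, (13) holds here as well.

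*Step 5: the two solutions.* In the window centered at $z$, set

$$\tilde v=\chi(x-z)\,b-\big(1-\chi(x-z)\big)\,u/2 .$$

Set $\tilde v=-u/2$ on the rest of $[0,2X]$, and let $v=\tilde v+u$. By (12), (13) and convexity, both functions stay in the closed unit disc. Their second derivatives are $O(1)$.

Apply to $v$ the force $f=-2h$ at $2\ell$, and no force at any other positive node. Apply to $\tilde v$ the force $\tilde f=-g(z)$ at every positive node $z\ne2\ell$, and no force at $2\ell$. We have $v(2\ell)=1$, and $\tilde v(z)=g(z)/|g(z)|$ wherever $\tilde f(z)\ne0$. So every nonzero force acts at the wall, along the inward normal.

Put no force at $0$, and extend to the left half by

$$v(-x)=-\tilde v(x),\quad\tilde v(-x)=-v(x),\quad f(-z)=-\tilde f(z),\quad\tilde f(-z)=-f(z).$$

This preserves the contact conditions. Near $0$ the deflections are the even quadratics $\pm u_0/2$, and they vanish at $\pm2X$.

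Let $m$ and $\tilde m$ be the continuous piecewise linear functions that vanish at $\pm2X$ and have slope jumps $f$ and $\tilde f$. Then $m-\tilde m$ is the even extension of $N$. The sum $m+\tilde m$ is odd, so it vanishes at $0$ and $2X$. A unit slope jump at $z\in(0,2X)$ contributes at most $z$ in absolute value to such a function. Hence $\|m+\tilde m\|=O(1)$ by (11).

Finally, define $\kappa=m-v''$ and $\tilde\kappa=\tilde m-\tilde v''$. Conditions (4) hold, so $v$ and $\tilde v$ are the solutions for these curvatures. Both curvatures are $O(1)$, their difference is $O(\varepsilon)$ by (12), and $\operatorname{Re}N(2\ell)=h^2$. □

*Corollary 1.* For $d\ge2$, the lower bound in (2) holds. Also, $\Lambda_d(n)\ge c\sqrt n$ whenever $n=12\ell^2-1$ with an integer $\ell\ge\ell_0$.

*Proof:*

By (4), a solution for $d=2$ remains a solution in higher dimensions. *Theorem 3* and *Remark 2* give $\omega_d(\varepsilon)\ge h^2/C_0$. With $\ell=k^4$,

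$$\varepsilon=\varepsilon_k=2k^{-12}(1+\log k)^{-1/2},\qquad h^2=(\varepsilon_k/2)^{2/3}(1+\log k)^{1/3},$$

and $\log(1/\varepsilon_k)\le13(1+\log k)$. This proves the bound at $\delta=\varepsilon_k$ for large $k$. It extends to all $\delta\le\frac12$ because $\omega_d$ is nondecreasing and $\varepsilon_{k+1}/\varepsilon_k\to1$.

With $k=1$ we have $\varepsilon=2h^3$, so $\|N\|/\|\eta\|\ge\ell/(2C_0)$. □

### *3.3 Upper bound.*

We now show that no example does better. Let $d$ be arbitrary, $y=1$, $\|\kappa\|,\|\tilde\kappa\|\le1$ and $\|\eta\|\le\delta\le\frac12$. Put $A=\|N\|$. By *Theorem 2*, $\|m\|\le3$ and $\|v''\|\le4$. The same bounds hold for the second solution, so $A\le6$.

Extend the deflections, moments and curvatures to $\mathbb R$ by odd reflection about both ends. The deflections remain $C^1$, and the moments acquire no new kinks. We count the multiples of $L$ as nodes with $\lambda_j=\tilde\lambda_j=0$. The contact conditions then hold at all nodes.

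Let $\mu$ be the measure with mass $(\lambda_j+\tilde\lambda_j)/2$ at $x_j$. By (6), every compactly supported $w\in W^{2,\infty}(\mathbb R)$ with $w\ge0$ satisfies

$$\int N\cdot(wu)''\,dx+\int w|u|^2\,d\mu\le0. \tag{14}$$

Equal spacing is used only for the following two estimates. First,

$$|v(x_j)-v(x_l)|\le5\,|x_j-x_l|\quad\text{for all nodes}, \tag{15}$$

and likewise for $\tilde v$. This is immediate if $a\ge1$. If no span exceeds one, then $\|v\|\le1+\frac48$, and Taylor's formula on a unit interval gives $\|v'\|\le3+2$.

Second, average $N=u''+\eta$ against the hat function of a node where $|N|=A$. Since $|u|\le2$ at the nodes, we get $A/3\le8/a^2+\delta$. If $a\ge\delta^{-1/2}$, then $A\le27\delta$ and the upper bound in (2) holds. Otherwise $\|u\|\le2+a^2(A+\delta)/8\le6$. We may therefore assume from now on that

$$\|u\|\le6. \tag{16}$$

*Theorem 4.* Under (16), every interval $J$ of length $R\ge\delta^{-1/2}$ satisfies

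$$\int_J\big(|N|^2+|u''|^2+R^{-2}|u'|^2+R^{-4}|u|^2\big)\,dx\le C\delta^2R .$$

*Proof:*

Take a cutoff $0\le\zeta\le1$ that equals one on $J$, is supported in an interval of length $3R$, and has $|\zeta'|\le C/R$ and $|\zeta''|\le C/R^2$. All $L^2$ norms below are over that interval. Put $P=\|\zeta^2u''\|_2$ and $S=\delta\sqrt R$. Then $\|\eta\|_2\le CS$, and $R^{-2}\|u\|_2\le CS$ by (16).

Integration by parts gives

$$\|\zeta u'\|_2^2\le P\|u\|_2+CR^{-1}\|\zeta u'\|_2\|u\|_2,$$

so $R^{-2}\|\zeta u'\|_2^2\le C(PS+S^2)$. Next, $(\zeta^4u)''=\zeta^2(\zeta^2u''+\rho)$, where

$$\rho=8\zeta\zeta'u'+(12\zeta'^2+4\zeta\zeta'')u,\qquad\|\rho\|_2\le C(\sqrt{PS}+S).$$

With $w=\zeta^4$, inequality (14) yields $P^2\le P\|\rho\|_2+CS(P+\|\rho\|_2)$. Hence $P\le CS$, and all four bounds follow. □

The next theorem says that a large shear force requires two separated groups of loaded stabilizers. Because the wall is curved, these groups restrain both the translation and the rotation of $u$.

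*Theorem 5.* Suppose that $|m'|\ge70/\ell$ at a point that is not a node, for some real $\ell>0$. Take this point as the origin, and put

$$W=[-\ell,\ell],\qquad E=\int_W|u''|^2\,dx+\int_W|u|^2\,d\mu .$$

Then $\ell\ge1/10$, and $|u'|+|u|/\ell\le C\sqrt{\ell E}$ on $W$.

*Proof:*

For an interval $I$, let $\lambda(I)$ be the sum of $\lambda_j=|f_j|$ over the nodes in $I$. The mean of $m'$ over any interval of length $\ell/2$ has norm at most $12/\ell$. Hence $\lambda((0,\ell/2))\ge58/\ell$.

Let $z_-$ be the first node in $W$ with $\lambda([-\ell,z_-])\ge1/\ell$. Let $z_+$ be the last node in $W$ with $\lambda([z_+,\ell])\ge1/\ell$. Then $z_-\le z_+$, the nodes of $W$ outside $[z_-,z_+]$ carry less than $2/\ell$ in total, and $b=v(z_-)$ is a unit vector.

Suppose that $z_+-z_-\le1/5$. By (15), every loaded node in $[z_-,z_+]$ has $|v(x_j)-b|\le1$, and therefore $b\cdot v(x_j)\ge\frac12$. The bound on the means of $m'$ provides points $t_-\in(-\ell,-\ell/2)$ and $t_+\in(\ell/2,\ell)$, not nodes, with $b\cdot m'(t_-)\le12/\ell$ and $b\cdot m'(t_+)\ge-12/\ell$. Thus

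$$\frac{24}\ell\ge\sum_{t_-<x_j<t_+}\lambda_j\,b\cdot v(x_j)\ge\frac12\cdot\frac{56}\ell-\frac2\ell=\frac{26}\ell,$$

which is impossible. So $z_+-z_->1/5$ and $\ell\ge1/10$.

Each of $[-\ell,z_-]$ and $[z_+,\ell]$ has $\mu$-mass at least $1/(2\ell)$, so each contains a node where $|u|\le\sqrt{2\ell E}$. The mean of $u'$ between these two nodes has norm at most $10\sqrt{2\ell E}$. The oscillation of $u'$ on $W$ is at most $\sqrt{2\ell E}$. Therefore $|u'|\le11\sqrt{2\ell E}$ and $|u|\le(1+22\ell)\sqrt{2\ell E}$ on $W$. The claim follows since $\ell\ge1/10$. □

*Theorem 6.* The upper bound in (2) holds, with a constant independent of $d$.

*Proof:*

Assume $A>0$ and choose $x_*$ with $|N(x_*)|=A$. Since $N$ vanishes at the ends of the beam, there is a nearest point where $|N|=A/2$. Let $s$ be its distance from $x_*$.

Within distance $s$ of $x_*$ there is a point, not a node, where $|N'|\ge A/(2s)$. After exchanging the two solutions if necessary, $|m'|\ge A/(4s)$ there. Apply *Theorem 5* at this point with $\ell=280s/A$. As $\ell\ge2s$, the interval $W$ contains $[x_*-s,x_*+s]$, and so

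$$\frac{A^3\ell}{560}=\frac{A^2s}2\le\int_W|N|^2\,dx\le2E+4\ell\delta^2. \tag{17}$$

It remains to prove that $E\le C\ell\delta^2\log(1/\delta)$.

Let $\Gamma\ge2$ be a constant to be chosen. Until it is chosen, no constant depends on it. Put $r=\Gamma\ell$, $R=\max(\delta^{-1/2},2r)$, and

$$\sigma(x)=\begin{cases}r+(x^2+\ell^2)/(2\ell),&|x|\le\ell,\\ r+|x|,&|x|\ge\ell.\end{cases}$$

In (14), take $w=\chi(x/(4R))/\sigma(x)$, with $\chi$ as in Section 3.2. We discard the nonnegative contribution of $\mu$ outside $W$ and estimate three regions.

*The region $R\le|x|\le2R$.* Here $|w^{(j)}|\le CR^{-1-j}$ for $j=0,1,2$. By *Theorem 4*, the contribution is at least $-C\delta^2$.

*The region $\ell\le|x|\le R$.* On $[\ell,R]$ put $\psi=(u/\sigma)'$. Then $(wu)''=\psi'$ and $u''=\sigma\psi'+2\psi$. Hence

$$N\cdot(wu)''=\sigma|\psi'|^2+(|\psi|^2)'+\eta\cdot\psi'\ge(|\psi|^2)'-\frac{\delta^2}{4\sigma}.$$

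*Theorem 5* gives $|\psi(\ell)|^2\le C\ell E/r^2$. Since $r\ge1/5$,

$$\int_\ell^R\frac{dx}{\sigma}\le\log(1+R/r)\le C\log(1/\delta).$$

The interval $[-R,-\ell]$ is treated by reflection. The contribution is therefore at least $-C\ell E/r^2-C\delta^2\log(1/\delta)$.

*The region $W$.* Here $1/(2r)\le w\le1/r$, $|w'|\le r^{-2}$ and $|w''|\le2/(\ell r^2)$. From $N\cdot u''\ge\frac12(|u''|^2-\delta^2)$ we get

$$\int_WwN\cdot u''\,dx+\int_Ww|u|^2\,d\mu\ge\frac E{4r}-\delta^2 .$$

By *Theorem 5*, the remaining terms satisfy

$$\Big|\int_WN\cdot(2w'u'+w''u)\,dx\Big|\le\big(\sqrt E+\delta\sqrt{2\ell}\big)\frac{C\ell\sqrt E}{r^2}\le\frac{C\ell E}{r^2}+C\delta^2 .$$

Adding the three regions in (14) gives

$$\frac Er\Big(\frac14-\frac C\Gamma\Big)\le C\delta^2\log\frac1\delta .$$

Choose $\Gamma$ so that the bracket is at least $1/8$. Then $E\le C\ell\delta^2\log(1/\delta)$, and (17) gives $A^3\le C\delta^2\log(1/\delta)$. □

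*Corollary 1* and *Theorem 6* together prove (2).

### *3.4 Generalization.*

We first allow contact at every point of the beam.

*Theorem 7.* Replace the constraints in (3) by $|v(x)|\le y$ for all $x\in[0,L]$. The corresponding modulus is at most $3\delta$ for $d=1$, and it satisfies both bounds in (2) for $d\ge2$.

*Proof:*

The deflections in *Theorem 3* obey the new constraint and minimize the energy over a larger set. They therefore solve the new problem, which gives the lower bound.

For the upper bounds, solve (3) with $n=2^t-1$ and let $t\to\infty$. The feasible sets are closed, convex and decreasing, and their intersection is the new feasible set. The minimizers are bounded in $H^2$. Every weak limit point lies in the intersection and, by lower semicontinuity, has energy at most the new minimum. Hence the moments converge weakly in $L^2$ to the moment of the new problem. The bounds of *Theorem 2* and *Theorem 6* are preserved under weak limits. □

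The generalization in [1] lets the contact forces of one block enter the input of another, provided that the coupling has no loops. We now close a single loop, by feeding one component of the moment at one node back into the input:

$$\kappa=\kappa_0+\big(b\cdot m(x_j)\big)\,\varphi,\qquad b\in\mathbb R^d,\quad|b|=1,\quad\kappa_0,\varphi\in L^\infty(0,L;\mathbb R^d). \tag{18}$$

This is a rank-one change of the linear map from forces to deflections in (5). We call $\|\varphi\|$ the gain.

*Theorem 8.* For problem (3) with the feedback (18), the following hold:

1. If $d=1$ and $\|\varphi\|<1/3$, there is exactly one solution, for every $n$.
2. If $d=2$ and $\|\varphi\|<(2n+2)^{-1/2}$, there is exactly one solution.
3. If $d=2$ and $n=12\ell^2-1$ with an integer $\ell\ge\ell_0$, there are data with $\|\varphi\|\le Cn^{-1/2}$ and at least two solutions.

*Proof:*

Write $m[\kappa]$ for the moment of (3). Solutions correspond to fixed points of the real function $t\mapsto b\cdot m[\kappa_0+t\varphi](x_j)$. In parts 1 and 2 this function is a contraction, by *Theorem 2*.

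For part 3, use *Theorem 3* with $k=1$. Let $b=(1,0)$, and let $x_j$ be the node where $b\cdot N=h^2$. Put

$$\varphi=(\kappa-\tilde\kappa)/h^2,\qquad\kappa_0=\kappa-\big(b\cdot m(x_j)\big)\varphi .$$

Both $(\kappa,m)$ and $(\tilde\kappa,\tilde m)$ satisfy (18), and $\|\varphi\|\le2C_0h\le Cn^{-1/2}$. □

## 4. CONCLUSIONS

The uniqueness theorem of Xu et al. extends to a round borehole, and in the plane it strengthens to a Lipschitz estimate for the bending moment that is uniform in $n$. These two improvements cannot be combined. For a pinned beam with identical, equally spaced stabilizers, or with contact allowed everywhere, the best uniform modulus in a round borehole of bounded curvature has order $\delta^{2/3}(\log1/\delta)^{1/3}$. Uniqueness under feedback is affected too: the guaranteed gain is constant in the plane, but falls to order $n^{-1/2}$ in a round borehole along an infinite sequence of $n$.

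The examples are worst cases with many closely spaced contact points, and are not meant to describe a typical drilling assembly. They show that a uniform error estimate for a planar contact model need not carry over to the spatial model. The optimal modulus for arbitrary stabilizer positions or unequal clearances is not determined here.
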